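# Long memory and equilibrium convergence in generic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations suggest that learning rarely reaches equilibrium in large random games, and that best reply dynamics predicts how rarely. We prove this for a learning rule with long memory. Two players have $N$ moves each and independent Gaussian payoffs. Both use weighted fictitious play, the limit of Experience-Weighted Attraction in which a player best replies to a geometrically discounted record of her opponent's moves. For every $\varepsilon>0$, if the rate of memory loss is a sufficiently small positive constant, then for large $N$ the probability of convergence lies between $N^{-1/2-\varepsilon}$ and $N^{-1/2+\varepsilon}$. This is the exponent of best reply dynamics. With high probability play instead becomes exactly periodic, with period between $N^{1/2-\varepsilon}$ and $N^{1/2+\varepsilon}$, even though most of these games have a locally stable pure equilibrium. The proof rests on rare stretches of play that erase the memory of both players.

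---

When is equilibrium a good description of players who learn? Pangallo, Heinrich and Farmer [1] approached this question by drawing games at random. In their simulations, the cycles and fixed points of best reply dynamics predicted the convergence of six more realistic algorithms. They concluded that learning typically fails in complicated and competitive games. They also asked why the prediction works, given that the algorithms do not follow best reply cycles.

The benchmark case of independent payoffs is delicate. A pure Nash equilibrium exists with probability tending to $1-1/e$ [2]. Alternating best reply dynamics finds one with probability only of order $N^{-1/2}$ [3, 4], because it repeats a move after about $\sqrt N$ steps and is then trapped. A player with memory is not trapped by repeating a move, since her beliefs differ on the two occasions. Memory could therefore let the players search until they find an equilibrium. Indeed, with independent payoffs and $N\ge30$, Experience-Weighted Attraction (EWA) converged in [1] more often than predicted.

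Rigorous work on learning in random games has concentrated on rules that respond to the current profile. It covers better replies [3], the order of play [4], correlated payoffs [5], cycle structure [6] and connectivity [7]. Galla and Farmer [8] studied EWA in random games by simulation and by non-rigorous methods from statistical mechanics. Cycles of fictitious play and its weighted version have been analyzed in fixed games [9, 10]. To our knowledge, the probability that weighted fictitious play converges in a large random game has not been determined.

Here we determine its exponent in the limit of long memory, and find that best reply dynamics predicts it correctly. We use the birthday argument of [3, 4], together with the idea, familiar from the annealed theory of Boolean networks [11], of finding cycles through the probability that two parts of a trajectory merge. The new ingredients are a way for histories with long memory to merge, and control of the trajectory after it meets its own past.

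## Results

### Learning with memory

Row and Column have $N$ moves each. For a move $u$ of either player and a move $v$ of the other, $g_u(v)$ is the payoff to the owner of $u$. The $2N^2$ payoffs are independent and identically distributed centered Gaussians. They are drawn once and then kept fixed.

The moves in round $0$ are arbitrary and chosen in advance. A player whose opponent has played $v_0,\dots,v_{t-1}$ holds the belief

$$z_t=\sum_{s<t}(1-\alpha)^{t-1-s}e_{v_s},$$

where $e_v$ is the coordinate vector of $v$ and $\alpha\in(0,1)$ is the rate of memory loss. In round $t\ge1$ she plays the move $u$ that maximizes $g_u\cdot z_t$. The players move simultaneously.

This is weighted fictitious play [12]. It is also the limit, as the intensity of choice $\beta$ grows, of the version of EWA [13] simulated in [1].

**Table 1. Terminology.** Beliefs and windows belong to the owner of the move under discussion.

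| Term | Meaning |
|---|---|
| Attraction of $u$ | $g_u\cdot z_t$ |
| Score of $u$ | $g_u\cdot\hat z_t$, where $\hat z_t$ is $z_t$ scaled to Euclidean length one |
| Gap | Difference between the two largest attractions, minimized over the players |
| Birth $b(u)$ | First round in which $u$ is played |
| Replay | Any later play of $u$ |
| New round | Round in which both moves are born |
| Clean round | Round preceded by $k=\lceil(\log\log N)^2\rceil$ consecutive new rounds |
| Window $W_t$ | Set of opposing moves played in the $k$ rounds before $t$ |
| Home of $u$ | The window $W_{b(u)}$ |

Learning *converges* if both beliefs converge. Since $z_{t+1}-(1-\alpha)z_t=e_{v_t}$, this happens exactly when play is eventually constant. The final profile is then a pure Nash equilibrium. Conversely, a strict equilibrium is never left once it is played.

### Predictive value of best reply dynamics

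**Theorem.** *Consider weighted fictitious play in an $N\times N$ game with independent Gaussian payoffs, as above. For every $\varepsilon>0$ there is $\alpha_0>0$ such that the following hold for each fixed $\alpha\in(0,\alpha_0)$.*

*(a) For all large $N$,*
$$N^{-1/2-\varepsilon}\le \mathbb P(\text{learning converges})\le N^{-1/2+\varepsilon}.$$

*(b) For all large $N$, with probability at least $1-N^{-1/2+\varepsilon}$, play is eventually periodic, with transient and period at most $N^{1/2+\varepsilon}$.*

*(c) With probability tending to one, the minimal period is at least $N^{1/2-\varepsilon}$.*

The proof allows $\varepsilon=O(\alpha^{1/6}\log(1/\alpha))$. No time limit is placed on convergence in (a).

Averaging over time does not restore equilibrium. The frequencies of a periodic sequence are rational, and almost surely no two moves tie against a rational mixed strategy. So the average over a cycle of period greater than one is not a Nash equilibrium.

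Non-convergence also persists when the intensity of choice is finite but very large.

**Corollary.** *Under the same assumptions, let the players use deterministic EWA: attractions are discounted sums of expected payoffs against the opponent's past mixed strategies, and choice is logit with intensity $\beta\ge\exp(\log^6N)$. Take payoffs of unit variance, zero initial attractions and a pure profile in round $0$. For large $N$, the mixed strategies converge with probability at most $N^{-1/2+\varepsilon}$.*

### Analytical approach

We sketch the argument here. The full proof is in the Supplemental Information (SI).

In typical play every move is new, and a belief is spread over about $1/\alpha$ moves. Two such histories can merge only by agreeing on about $1/\alpha$ successive choices. Heuristically this has probability $N^{-\Theta(1/\alpha)}$, so cycles would form far too late to stop the players from finding an equilibrium.

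Atypical play changes the answer. When memory is long, beliefs move slowly, and a slightly better than usual move can stay optimal for many rounds. That move then dominates the opponent's belief in Euclidean norm. This makes it even easier for the opponent to hold a move in turn. We construct a sequence of alternating holds that lasts until the earlier history is forgotten, and call it a *funnel*.

Let $\gamma$ be of order $\alpha^{1/6}\log(1/\alpha)$. Funnels form at rate at least $N^{-\gamma-o(1)}$, and later play enters a typical funnel at rate at least $N^{-1-\gamma-o(1)}$. The factor $N^{-1}$ pays for choosing its first held move. All the remaining coordination costs only $N^{-\gamma}$. This gives a merger within $N^{1/2+O(\gamma)}$ rounds. By then, the chance that an equilibrium move has been played at all is only $N^{-1/2+O(\gamma)}$.

These rates apply only while the players are trying new moves. Before it closes a cycle, however, the trajectory can collide with its past many times. Section S2 shows that each collision either closes a cycle or is quickly forgotten.

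## Discussion

The theorem offers an explanation of why best reply dynamics can predict a rule that behaves very differently from it. A learner with long memory occasionally passes through a bottleneck described essentially by a single move. Both dynamics therefore face a birthday problem on about $N$ objects. This is a statement about the ensemble: we do not claim that the best reply cycles of an individual game determine the outcome of learning in that game.

With negatively correlated Gaussian payoffs, pure equilibria are absent with high probability [14], so this rule cannot converge. The theorem settles the boundary case of zero correlation, where equilibria exist and are missed.

The proof has limits. It takes $N\to\infty$ at fixed, sufficiently small $\alpha$, and does not reach the values $\alpha=0.18$, $\beta=\sqrt N$ used in [1]. It also leaves open classical fictitious play ($\alpha=0$) and positively correlated payoffs.

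## Materials and Methods

Put $L=\log N$, and scale the payoffs to have variance $1/(2L)$. This does not affect play. A vector of $d$ payoffs then has density $(L/\pi)^{d/2}N^{-|g|^2}$, and

$$\mathbb P(g\cdot e\ge x)\le N^{-x^2}\qquad(|e|\le1,\ x\ge0).$$

Only countably many beliefs are possible, so almost surely there are no ties. We use

$$\lambda=1-\alpha,\quad q=\sqrt{1-\lambda^2},\quad \theta=1-\alpha/2,\quad \gamma=C_0\alpha^{1/6}\log(1/\alpha),$$

where $C_0$ is a large absolute constant and $\alpha$ is small enough that $\gamma<1/100$. The scales that depend on $N$ are

$$\ell=\sqrt{1-\tfrac{3\log L}{L}},\quad \xi=\lambda^{k/2},\quad n_*=\lceil L^6\rceil,\quad T=\lceil N^{1/2+2\gamma}\rceil,\quad H=\lceil L^2\rceil T.$$

Note that $\xi$ is smaller than every power of $1/L$. For $t\ge1$ we have $1\le|z_t|\le\|z_t\|_1\le1/\alpha$, and rounds more than $k$ in the past contribute $O(\lambda^k)$ to $\|z_t\|_1$.

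Unless stated otherwise, constants may depend on $\alpha$, the positive constant $c$ may change from line to line, and rounds are at most $3H$.

## Supplemental Information

### S1. Revealing the game

Let $\mathcal F_t$ record the moves played before round $t$ and all payoffs between them. Let $G_t\in\mathcal F_t$ be the event that these payoffs are at most $3$ in absolute value and that all winning scores in rounds $1,\dots,t-1$ are at least $\ell$. Estimates conditional on $\mathcal F_t$ are always made on $G_t$.

**Lemma 1.** *Given $\mathcal F_t$, the payoffs against unplayed moves are independent Gaussians, independent of all other payoffs. The vectors $g_u$ of unplayed moves are independent, and each is Gaussian conditioned on losing rounds $1,\dots,t-1$. On $G_t$, the density of each is at most twice the Gaussian density.*

*Proof.* The data in $\mathcal F_t$ fix all past beliefs and winning scores. The only further requirement for this history to occur is that each unplayed move lost each round. This is a separate condition on each vector, and it involves only payoffs against played moves. On $G_t$ it fails with probability at most $3HN^{-\ell^2}=3HL^3/N\le1/2$. ∎

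Define the *residual* of a played move by $h_u=g_u-\hat z_{b(u)}$, with $\hat z_0=0$. Fix a small $\eta=\eta(\alpha)>0$, chosen in Lemma 4, and put $D=\lceil3/\eta^2\rceil$. We need three more terms.

- A *large entry*, owned by $u$, is a pair $(u,v)$ with $|h_u(v)|\ge\eta$.
- A *link* is a pair $(u,S)$, where $S$ is a set of at most $k$ opposing moves and $\sum_{v\in S}h_u(v)^2\ge1-L^{-1/2}$.
- A *site* is an interval of $\lceil L^8\rceil$ rounds in $[0,3H]$. A collection of sites contains an entry or a link if all the moves involved are born in those sites.

Let $\Omega$ be the event that the following hold.

**(E1)** All payoffs are at most $3$ in absolute value, and all winning scores are at least $\ell$.

**(E2)** If round $s\le3H$ is new, then for every $d\ge1$ the gap in round $s+d$ is at least $N^{-10d}$.

**(E3)** Any two sites contain fewer than $D$ large entries.

**(E4)** No single site contains a link. No three sites contain two links $(u,S)$ and $(u',S')$ with $u\ne u'$ or $S\cap S'=\emptyset$.

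**Lemma 2.** *We have $\mathbb P(\Omega^c)\le N^{-1/2+6\gamma+o(1)}$. Two given sites contain a link with probability at most $N^{-1+o(1)}$.*

*Proof.* Some payoff exceeds $3$ in absolute value with probability at most $4N^{-7}$. Against a fixed belief, all $N$ scores are below $\ell+1/L$ with probability at most $\exp(-cL^{5/2})$. Each player has at most $(N+1)^k$ possible beliefs truncated to the last $k$ rounds, and truncation changes scores by $O(\lambda^k)$. So (E1) fails with probability $O(N^{-7})$.

For (E2), condition on play through the new round $s$. Fix the opponent's next $d-1$ moves and two of the player's own moves. Given all payoffs except those against $v_s$, the difference between the two attractions in round $s+d$ is Gaussian with standard deviation at least $\lambda^d/\sqrt L$. A union bound gives failure probability at most

$$O(H)\sum_{d\ge1}N^{d+1}N^{-10d}\lambda^{-d}\sqrt L\le N^{-5}.$$

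For the remaining claims, name each move by its owner and birth round. Fix $O(k)$ distinct residual entries, specified by names and belonging to boundedly many moves. We claim that, on the event that these moves are born and (E1) holds, the joint density of the entries is at most $L^{O(1)}$ times the Gaussian density.

Reveal the entries round by round. If $b(v)\ge b(u)$, then $h_u(v)=g_u(v)$ is a fresh Gaussian, revealed when $v$ is born. The other entries of $u$ are revealed at $t=b(u)$. By Lemma 1, the payoffs of the newborn move against played moves have density at most $2N$ times the Gaussian density. If $g\cdot\hat z_t\ge\ell$ and $h=g-\hat z_t$, then

$$N\cdot N^{-|g|^2}=N^{2(1-g\cdot\hat z_t)}N^{-|h|^2}\le L^6N^{-|h|^2}.$$

Multiplying these conditional bounds proves the claim.

For a $d$-dimensional Gaussian, $\mathbb E N^{(1-1/L)|g|^2}=L^{d/2}$. Hence a specified link occurs with probability at most $N^{-1+o(1)}$, and two specified links as in (E4) occur with probability at most $N^{-2+o(1)}$. Likewise, $D$ specified entries are all large with probability at most $N^{-3+o(1)}$.

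Within given sites there are only $L^{O(k)}=N^{o(1)}$ choices of names. Summing over sites, (E3) or (E4) fails with probability at most

$$\left(H^2N^{-3}+HN^{-1}+H^3N^{-2}\right)N^{o(1)}.\qquad∎$$

Two rounds have *the same past of length $j$* if play in the $j$ rounds preceding them is identical. A *repeat* is a pair of distinct rounds with the same past of length $n_*$.

**Lemma 3.** *Assume (E1), and let $s<t$ have the same past of length $j$. Their gaps differ by at most $12\lambda^j/\alpha$. If the gap at $s$ exceeds this amount, the same moves are played at $s$ and $t$. If all gaps in $[s,t)$ exceed it, play is periodic from $s$ with period $t-s$.*

*Proof.* Attractions at $s$ and $t$ differ by at most $6\lambda^j/\alpha$, which proves the first two claims. Under the last hypothesis, induction shows that play from $t$ copies $[s,t)$. Then $s$ and $t+(t-s)$ have the same past of length $j$, and the argument repeats. ∎

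The second claim uses the payoff bound only for the winners at $s$ and $t$. It therefore holds on $G_{t+1}$.

### S2. Return to new moves

This section is deterministic, and $\Omega$ is assumed throughout. Call a replay of $u$ in round $t$ *plain* if $u$ has no large entry against $W_t$.

**Lemma 4.** *If $\eta$ is small enough, the following hold for a replay of $u$ in round $t$, where $b=b(u)$.*

*(a) If $W_t$ is disjoint from the home of $u$, then $(u,W_t)$ is a link.*

*(b) If the replay is plain, no opposing move was born in round $t-1$. If also $t\ge3$, none was born in round $t-2$.*

*(c) If the replay is plain and $b$ is clean, then $v_{t-1}=v_{b-1}$ and $v_{t-2}=v_{b-2}$.*

*Proof.* Since $u$ wins round $t$,
$$\hat z_b\cdot\hat z_t+h_u\cdot\hat z_t\ge\ell.$$
In (a), the first term and the contribution to the second from outside $W_t$ are $O(\lambda^k)$. Cauchy–Schwarz gives the claim.

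For a plain replay, the second term is at most $\eta/\alpha+o(1)$. So $b\ge1$ and $|\hat z_b-\hat z_t|\le2\sqrt{\eta/\alpha}$. We take this bound to be less than $\lambda\alpha^2$.

For (b), a move born in round $t-1$ or $t-2$ has weight at least $\lambda\alpha$ in $\hat z_t$. Its weight in $\hat z_b$ is zero, unless it was born at $t-2$ and $b=t-1$. In that case $z_{t-1}$ has two coordinates of size at least $\lambda$. Every coordinate vector is then at distance at least $\lambda\alpha$ from the line through $z_{t-1}$, and so is $z_t=\lambda z_{t-1}+e_{v_{t-1}}$. Thus $|\hat z_t-\hat z_b|\ge\lambda\alpha^2$ in every case, a contradiction.

For (c), put $x=q|z_t|$. Up to a uniform error that can be made arbitrarily small through $\eta$, the belief $z_t$ gives weight $x\lambda^{r-1}$ to $v_{b-r}$ for $r\le k$, and weight zero to other moves. Sum over a large fixed number of values of $r$. Since $\|z_t\|_1\le1/\alpha$, the number $x$ exceeds $1$ by at most an arbitrarily small amount.

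Hence, for small $\eta$, the move $v_{b-1}$ has weight below $1+\lambda$, the move $v_{b-2}$ has weight below $1$, and all others have weight below $\lambda$. The last two rounds contribute weights $1$ and $\lambda$ to $z_t$, which forces the claim. ∎

Part (b) has two consequences as long as all replays are plain. A new round is followed by new rounds. Also, a single birth in a round $s\ge1$ makes all rounds from $s+2$ on new.

Let $\mu_t$ be the earliest birth among the moves of both players in the $k$ rounds before $t$. A *jump* is a play, in round $t\ge1$, of a move $u$ with $b(u)\le\mu_t$. By Lemma 4(a), a jump makes $(u,W_t)$ a link. In the absence of jumps, $\mu_t$ is nondecreasing and $\mu_{t+k}>\mu_t$.

**Lemma 5.** *If $t-\mu_t\le R\le L^4$, then a jump or a further clean round occurs within $(R+1)(k+1)^{3D}$ rounds of $t$.*

*Proof.* Suppose there is no jump. Put $t_0=t$ and $t_{i+1}=t_i+k(t_i-t+R+1)$. Then $\mu_{t_{i+1}}>t_i$ and $t_i-t\le(R+1)(k+1)^i$.

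All moves involved up to $t_{3D}$ are born in one site. By (E3), for some $i\le3D-3$, no owner of a large entry in that site is born in $(t_i,t_{i+3}]$. All replays in $[t_{i+1},t_{i+3}]$ are then plain.

Since $\mu_{t_{i+2}}>t_{i+1}$, some move is born in $(t_{i+1},t_{i+2})$. All rounds in $(t_{i+2},t_{i+3}]$ are therefore new, and $t_{i+3}$ is clean. ∎

An *episode* starts with a jump that is not already in an episode, and stops just before the next clean round. Apply Lemma 5 from round $1$ and from each clean round. It follows that any round $s\ge1$ outside episodes, or at the start of one, satisfies

$$s-\mu_s\le L,\quad\text{has a new round among the preceding }L,\quad\text{and has gap at least }e^{-10L^2}.\tag{S1}$$

The last assertion uses (E2).

**Proposition 6.** *Consider in order the episodes that start by round $2H$. Each lasts at most $L^4$ rounds, until possibly one of them closes a cycle. If that episode starts at $t$ with a jump of $u$, closing a cycle means that:*

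- *play is periodic from round $b(u)+L^7$, with period at most $3H$;*
- *no move is born after round $3H$;*
- *all gaps, at all times, are at least $e^{-21L^5}$.*

*Up to the start of that episode, or up to $2H$ if there is none, every $2L^4$ consecutive rounds include a clean round, all gaps are at least $e^{-20L^5}$, and no move is played more than $L^5$ times.*

*Proof.* Call $t$ and $b=b(u)$ the *ends* of the episode. We prove by induction that an episode which does not close a cycle lasts at most $L^4$ rounds and uses only moves born within $L^4$ of its ends.

*Separation.* By (E4), $t-b\ge L^8$. Also, both ends are more than $L^7$ from the ends of every earlier episode. Otherwise the two initial links would lie in three sites. Their windows are disjoint, because a clean round separates the episodes and $\mu$ does not decrease between episodes. This would contradict (E4).

In particular, rounds within $L^7/2$ of $b$ lie outside episodes.

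*A barrier.* Fix two sites containing $[b,b+L^7]$ and $[t-L,t+L^7]$, and put $K=\lceil L^3\rceil$. By (E3), there is $a\in[b,b+O(K)]$ such that no owner of a large entry in these sites is born in $[a,a+4K]$.

By (S1), all replays in $[a+L,a+4K]$ are plain, and there is a new round in $[a+L,a+3L]$. So all rounds in $[a+3L,a+4K]$ are new, and all rounds in $[a+K,a+4K]$ are clean.

Let $Z$ be the set of moves born in $[b,a+3K]$ or in $[\mu_t,t+L^4]$. Suppose that $s\in[t,t+L^4]$ and that only moves of $Z$ were played in $[t-k,s)$. For a move $w$ replayed at $s$, there are two cases.

1. The pair $(w,W_s)$ is a link. Then (E4) implies that $w=u$ and that $W_s$ meets $W_t$.
2. It is not a link. Then the home of $w$ contains some $v\in W_s$. If $b(w)\le t$, then $b(v)<b(w)\le b(v)+L$.

To justify the last assertion, note that by separation and the induction hypothesis, a move born in an earlier episode has its home outside $Z$. So (S1) applies at $b(w)$.

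It follows that the first move outside $Z$ played in $[t,t+L^4]$, if there is one, was born in $(a+3K,a+3K+L]$.

*Suppose play stays in $Z$ through round $t+L^4$.* By case 2, a move born in $[\mu_t,t)$ can be played only if its current window contains an older move born in that interval. So the earliest birth among such moves in the last $k$ rounds increases at least every $k$ rounds, until none remains. This takes at most $k(L+1)$ rounds.

From then through $t+L^4$, the window $W_s$ is disjoint from $W_t$. By case 1 there are no jumps. After another $O(kK)$ rounds, $\mu_s$ exceeds $a+3K$, and so it is at least $t-L$. Lemma 5 now gives a clean round before $t+L^{3+o(1)}$. This completes the induction step.

*Suppose play first leaves $Z$ in round $s\le t+L^4$.* Let $d\in(a+3K,a+3K+L]$ be the birth of the move that leaves. Its replay is plain and $d$ is clean. By Lemma 4(c), the opposing moves at $s-1$ and $s-2$ are those born at $d-1$ and $d-2$.

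These are again plain replays of moves with clean births, so the argument can be iterated backwards. It cannot cross round $t$, since the moves just before $t$ were born at or after $t-L$. We conclude that $s-1$ and $d-1$ have the same past of length $K$.

The $n_*$ rounds starting at $d-1$ satisfy (S1). By Lemma 3, play from $s-1$ copies them, with gaps at least $\frac12e^{-10L^2}$. This produces a repeat. By (E2), every gap before $s$ is at least $e^{-20L^5}$, which is much larger than $\lambda^{n_*}$. Applying Lemma 3 to the repeat shows that the episode closes a cycle.

The final assertions follow from the bound on the length of episodes, (S1), (E2) and separation. In particular, a move is played only within $L$ rounds of its birth or in at most one episode. ∎

### S3. Funnels

#### S3.1. The script

We first describe an idealized stretch of play. Put

$$m=\lceil\alpha^{-1/2}\rceil,\qquad M=m\lceil\alpha^{-1/3}\rceil,\qquad P=2+\left\lceil\frac{\log(1/\alpha)}{\alpha M}\right\rceil.$$

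The *script* has $n=2k+PM$ rounds, numbered from $0$. Each move occupies one interval of consecutive rounds.

- In the *opening*, which lasts $k$ rounds, both players change move every round.
- There follow $P$ *phases* of $M$ rounds. Column holds one move throughout each odd phase, and Row throughout each even phase. The other player changes move every round in phases 1 and 2, and every $m$ rounds in later phases. Both change move between phases.
- In the *closing*, which lasts $k$ rounds, both players again change move every round.

We call a move a *single*, a *block* or a *hold* according as it lasts $1$, $m$ or $M$ rounds. The singles in the opening and in phases 1 and 2 are *private*. All other moves are *shared*.

Each player starts with belief $z_0=\omega/q$, where $\omega$ is a unit vector orthogonal to the script's moves. For a vector $f$, let $f^{\rm pr}$ be its projection on the span of $\omega$ and the private moves.

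**Lemma 7.** *There are target vectors $f_u$, one for each move of the script, and a constant $c>0$ independent of $k$, with the following properties.*

*(a) We have $f_u\cdot\hat z_r\ge1$ when $u$ is scheduled in round $r$, and $0\le f_u\cdot\hat z_r\le1-c$ in all other rounds. Also $f_u\cdot\hat z_n\le\lambda+o(1)$.*

*(b) A private move scheduled in round $r$ has $f_u=\hat z_r$, and its projection on the shared moves has norm at most $1-c$. A shared move has $f_u\cdot\hat z_r\le\lambda^{k-r}$ for $r\le k$.*

*(c) The targets satisfy*
$$\sum_u\left(|f_u|^2-1\right)\le\gamma,\qquad \sum_{u\text{ shared}}|f_u^{\rm pr}|^2\le1+\gamma.$$

*Proof.* Let $u$ occupy rounds $r,\dots,r'$. Its *corners* are $r$, $r'$ and the rounds between them in which the opponent starts a move. Let $f_u$ be the vector in the span of the corner beliefs that has score exactly one at every corner. For singles, blocks and holds respectively, this gives

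$$f_u=\hat z_r,\qquad f_u=\frac{\hat z_r+\hat z_{r'}}{1+\hat z_r\cdot\hat z_{r'}},\qquad f_u=\hat z_r+\sum_vc_ve_v.$$

In the last formula, $v$ ranges over the opposing moves of rounds $r,\dots,r'-1$. Suppose $v$ has weight $x$ at the first corner after its start, and the rest of that belief has norm $y$. Then

$$0\le c_v=\frac{\sqrt{x^2+y^2}-y}{x}\le\frac{x}{\sqrt{x^2+y^2}}.\tag{S2}$$

While the opponent keeps one move, $\lambda^{-s}z_s$ travels along a straight line, on which the norm is strictly convex. So the score of $f_u$ is at least one between consecutive corners, and below one on the extension of that line beyond them. Opposing moves that start at $r'$ or later are orthogonal to $f_u$ and only reduce its score.

The normalized beliefs are all distinct, because their $\omega$-coordinates strictly decrease. Hence a single scores below one in every other round, and a hold scores $\hat z_r\cdot\hat z_s<1$ at $s<r$. If a block belongs to a phase starting at $r_0$, its score at $s<r_0$ is $(f_u\cdot\hat z_{r_0})(\hat z_{r_0}\cdot\hat z_s)<1$.

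These margins are uniform in $k$. Throughout the opening $|z_s|=1/q$, so consecutive normalized beliefs have inner product $\lambda$, and the geometry of the finitely many phase rounds does not depend on $k$. Each closing round multiplies the scores of earlier targets by at most $\sqrt{1-\alpha^2}$, and the last one multiplies them by $\lambda+o(1)$. This proves (a).

Beliefs up to the end of phase 2 have a private part bounded away from zero. For shared $u$ and $r\le k$ we have $f_u\cdot\hat z_r=\lambda^{k-r}f_u\cdot\hat z_k$, and $f_u\cdot\hat z_k\le1$. This proves (b).

In the estimates for (c), all constants are absolute. We always have $|z_s|\ge1/q$. Once the opponent has completed a hold, $|z_s|\ge M\lambda^{3M}\ge M/2$ throughout the remaining phases.

By (S2), the first hold contributes $O(Mq^2)=O(\alpha M)$ to the first sum, and each later hold contributes $O(m/M)$. A block spans an angle $O(m/M)$ and contributes $O(m^2/M^2)$. Singles contribute zero. The first sum is therefore $O(\alpha M+Pm/M)$.

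For the second sum, $|z_s^{\rm pr}|\le1/q$, and after phase 2 this norm shrinks by a factor $\lambda$ every round. The first hold contributes $1+O(\alpha M)$. Each other hold or block contributes $O(1/(\alpha M^2))$. For the second hold, this includes $\sum_vc_v^2=O(1/M)$. The closing contributes $O(\lambda^{2(P-2)M}/\alpha)=O(\alpha)$. The second sum is therefore

$$1+O\left(\alpha M+\frac{P}{\alpha Mm}+\alpha\right).$$

All the error terms are $O(\alpha^{1/6}\log(1/\alpha))$. ∎

#### S3.2. Quiet rounds

We return to actual play. If rounds $r,\dots,s-1$ are new, then for any move $w$,

$$g_w\cdot\hat z_s=\rho\,g_w\cdot\hat z_r+X,\qquad \rho=\lambda^{s-r}|z_r|/|z_s|.\tag{S3}$$

By Lemma 1, payoffs against successive newborn moves can be read from an independent Gaussian array. So $X$ is a centered Gaussian of variance at most $1/(2L)$. If $s>r$ is clean, then $\rho\le\lambda+o(1)$. If $s\ge r+k$, then $\rho=O(\lambda^k)$.

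This gives two bounds conditional on $\mathcal F_r$. In both, the event includes the requirement that rounds $r,\dots,s-1$ are new.

**(F1)** If $s\ge r+k$, some move played before $r$ scores at least $\theta$ at $s$ with probability at most $O(H)N^{-\theta^2+o(1)}\le N^{-c}$.

**(F2)** The probability that $s>r$ is clean and a move born at $r$ scores at least $\theta$ at $s$ is at most $N^{-c}$.

For (F2), either the score at birth exceeds $1+\alpha/8$ or $X\ge\alpha/4$. These events have probability $O(N^{-\alpha/4})$ and $O(N^{-\alpha^2/16})$.

Now let $t$ be clean and suppose that $G_t$ holds. Imagine that all rounds from $t$ on are new, with independent Gaussian payoffs against the imagined moves. Call $t$ *quiet* if, with conditional probability at least $3/4$, all moves played before $t$ would score below $\theta$ in rounds $t,\dots,t+k$. Quietness is determined by $\mathcal F_t$.

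**Lemma 8.** *Given $\mathcal F_{t-k}$, the probability that $t$ is clean, $G_t$ holds and $t$ is not quiet is at most $N^{-c}$.*

*Proof.* Bounds (F1) and (F2) remain valid when the last rounds are imagined. Apply (F1) with $r=t-k$ and (F2) with $t-k\le r<t$, and sum over $s\in[t,t+k]$. Markov's inequality completes the proof. ∎

#### S3.3. Two passages through the script

At a quiet round $t$, take $\omega$ to be the normalized part of $z_t$ that comes from the last $k$ rounds. Then $z_t=\omega/q+O(\lambda^k)$ in the $\ell^1$ norm. For $s<t$, the overlap $\omega\cdot\hat z_s$ is at most $\lambda$, because $\hat z_s$ gives no weight to $v_{t-1}$. The overlap is zero for $s\le t-k$.

An *assignment* chooses distinct actual moves for the moves of the script. Put $\sigma=L^{-1/3}$. A move that is unplayed before $t$ *fits* its target $f$ if:

1. its coordinates along $\omega$ and along the opposing moves of the script are each within $L^{-1/2}$ of those of $(1+\sigma)f$;
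2. its payoffs against moves played before $t$ are at most $3$ in absolute value, and all its scores before $t$ were below $\ell-\xi$.

Along the script, a fitting move has score $(1+\sigma)f\cdot\hat z_r+O(L^{-1/2})$. This is above $1+\sigma/2$ when the move is scheduled, and below one otherwise.

A *first passage* occurs at a quiet round $t$ if play follows the script from $t$ using previously unplayed moves that all fit. We attach to it an independent array of auxiliary Gaussians, and let $B$ be the union of two failure events.

**(B1)** If payoffs against private moves are replaced by the auxiliary Gaussians and the contribution of $\omega$ is dropped, some move other than the shared ones scores at least $1+\sigma/4$ in one of the script rounds $k,\dots,n-1$.

**(B2)** Some round $s\in[t+n,t+n+n_*]$ has gap below $\xi$ while $G_{s+1}$ holds.

A *funnel* is a first passage for which $\mathbb P(B\mid\mathcal F_{t+n})\le1/100$.

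**Lemma 9.** *A funnel starts at a quiet round $t$ with conditional probability at least $N^{-\gamma-o(1)}$.*

*Proof.* Condition on $\mathcal F_t$ and fix an assignment of unplayed moves.

*The moves fit.* Under the unconditioned Gaussian law, condition 1 has probability at least $N^{-|f|^2-O(\sigma)}$, since it involves $O(k)$ coordinates. Given those coordinates, the mean of an earlier score is at most $\lambda+o(1)$ in the last $k$ rounds and zero before that. The mean of each payoff is at most $3/2$ in absolute value. So condition 2 fails with probability at most

$$kN^{-c}+HN^{-1+o(1)}+2N^{1-9/4}=o(1).$$

Condition 2 implies that the move lost all earlier rounds. By Lemma 1,

$$\mathbb P(\text{the move fits}\mid\mathcal F_t)\ge N^{-|f|^2-O(\sigma)}.\tag{S4}$$

Let $A$ be the event that all assigned moves fit. There are at least $N/2$ choices for each of the $O(k)$ moves, and $k\sigma=o(1)$. By independence and Lemma 7(c), the probabilities of $A$ sum over assignments to at least $N^{-\gamma-o(1)}$.

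*The script is played.* The vectors of all other moves are independent of $A$. Some other unplayed move reaches $1+\sigma/2$ along the script with probability $O(nN^{-\sigma})=o(1)$. By quietness, previously played moves stay below $\theta$ during the opening with probability at least $3/4$. After the opening their scores are Gaussian up to $O(\lambda^k)$, and they stay below $\theta$ with probability $1-o(1)$. Given $A$, the first passage therefore occurs with probability at least $3/4-o(1)$.

*Failure is unlikely.* Given $A$, moves outside the script cause (B1) with probability $O(nN^{-\sigma/2})=o(1)$. By Lemma 7(b), a private move needs a contribution of at least $c/2$ from the auxiliary variables, which has probability $o(1)$ in total.

For (B2), follow play from $t+n$ for as long as the rounds are new, up to $t+n+n_*$. Except with probability $o(1)$, every move already played scores below $\theta$. For moves played before $t$, this is the Gaussian estimate behind (F1). For script moves it follows from Lemma 7(a) and (S3), and for later moves from (F2). Thus, while the winning scores are at least $\ell$, all these rounds are new.

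A gap below $\xi$ then requires two unplayed moves whose scores exceed $\ell-\xi$ and differ by less than $\xi$. By Lemma 1, the conditional probability of this in one round is

$$O\left(\xi\sqrt L\,N^{2-2(\ell-\xi)^2}\right)=O(\xi L^7).$$

Summing over the rounds gives $o(1)$.

So, given $A$, the passage and $B$ occur together with probability $o(1)$. By Markov's inequality, a funnel occurs with probability at least $3/4-o(1)$. Passages with different assignments are disjoint events, and summing over them proves the lemma. ∎

**Lemma 10.** *Let $t$ be a quiet round more than $n+n_*$ rounds after the start of a funnel. Suppose that no move has been played more than $L^5$ times, and that $\mathbb P(B\mid\mathcal F_t)\le1/4$. With conditional probability at least $N^{-1-\gamma-o(1)}$, the event (B2) does not occur and play follows the script from $t$ using the shared moves of that funnel.*

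*Proof.* Keep the shared moves and assign unplayed moves to the private positions.

*Private moves.* Estimate (S4) still holds. Condition 1 now also prescribes payoffs against the shared moves, which have been played before. By Lemma 7(b), the conditional mean of every earlier score is still at most $1-c$: opening targets have no shared component, and the other private targets have $\omega$-component $O(\lambda^k)$.

This mean is $o(1)$ except in the last $k$ rounds and within $k$ rounds after a play of a shared move. There are only $L^{O(1)}$ such rounds, so the same union bound applies. Since private targets have norm one, the probabilities that all private moves fit sum over assignments to at least $N^{-o(1)}$.

*Shared moves.* Their payoffs against one another are already close to the targets. Their payoffs against the new private moves are independent Gaussians. By Lemma 7(c), all of these are within $L^{-1/2}$ of the corresponding coordinates of $(1+\sigma)f_u$ with probability at least $N^{-1-\gamma-o(1)}$.

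At the quiet round $t$, each shared move scores below $\theta$. Its score in opening round $r<k$ is then at most

$$\theta\lambda^r+\lambda^{k-r}+o(1)\le\theta+o(1),$$

where the inequality follows from convexity in $r$. From round $k$ on, the history before $t$ contributes $O(\lambda^k)$. So shared moves also score above $1+\sigma/2$ when scheduled, and below one otherwise.

*Other moves.* Given $\mathcal F_t$, the event $B$ is a union of events that each concern one move. For shared moves these events are already determined, and they do not occur because $\mathbb P(B\mid\mathcal F_t)<1$. The new private moves do not cause (B2), by condition 2.

For moves outside the script, Lemma 1 lets us use the payoffs against the new private moves as the auxiliary array. With probability at least $3/4$, none of these moves causes $B$. With probability at least $3/4$, those already played stay below $\theta$ during the opening. With probability $1-o(1)$, the unplayed ones stay below $1+\sigma/2$ throughout.

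These three events hold together with probability at least $1/2-o(1)$, independently of the conditions on script moves. When all the conditions hold, the scheduled moves win every round. Summing over assignments proves the lemma. ∎

### S4. Proof of the theorem

We prove the theorem with $\varepsilon=7\gamma$. This suffices, because $\gamma\to0$ as $\alpha\to0$.

We use one standard inequality. For finitely many events $E_t\in\mathcal F_{t+j}$,

$$\sum_t\mathbf 1_{E_t}\ge\frac12\sum_t\mathbb P(E_t\mid\mathcal F_t)-jL\tag{S5}$$

except with probability $j/N$. Indeed, along each residue class modulo $j$, the exponential of the partial sums of $\frac12\mathbb P(E_t\mid\mathcal F_t)-\mathbf 1_{E_t}$ is a supermartingale.

#### S4.1. A cycle closes

Divide $[0,H)$ into $\lceil L^2\rceil$ *epochs* of length $T$. Call an epoch *regular* if every $2L^4$ consecutive rounds in it include a clean round and, at its end $t$, the event $G_t$ holds and no move has been played more than $L^5$ times.

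We claim that, given the past, an epoch is regular and ends with no repeat having occurred with probability at most $1/2$.

By Lemma 8 and Markov's inequality, except with probability $o(1)$, a regular epoch has at least $T/L^5$ quiet rounds in each quarter. By Lemma 9 and (S5), except with a further probability $o(1)$, at least $J=\lceil TN^{-3\gamma/2}\rceil$ funnels start in its first quarter.

For each funnel, $\mathbb P(B\mid\mathcal F_t)$ is a nonnegative martingale that is at most $1/100$ when the passage ends. It ever exceeds $1/4$ with probability at most $0.04$. So, except with probability $0.08$, at least $J/2$ of the first $J$ funnels keep this probability at most $1/4$ forever.

For $t$ in the third quarter, let $E_t$ be the event that a repeat has occurred by round $t+n+n_*$ or that $G_{t+n+n_*}$ fails. The event in Lemma 10 implies $E_t$. Indeed, the two passages have the same closing, so they end with the same past of length $k$. The gaps after the first passage are at least $\xi>12\lambda^k/\alpha$, so by Lemma 3 play is copied for $n_*$ more rounds.

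The events in Lemma 10 are disjoint for different funnels. Hence

$$\sum_t\mathbb P(E_t\mid\mathcal F_t)\ge\frac{T}{L^5}\cdot\frac J2\cdot N^{-1-\gamma-o(1)}=N^{3\gamma/2-o(1)}.$$

By (S5), some $E_t$ occurs except with probability $o(1)$. This proves the claim. Consequently, all epochs are regular and no repeat occurs by round $H$ with probability at most $2^{-L^2}$.

Suppose now that $\Omega$ holds and that no episode starting by $2H$ closes a cycle. By Proposition 6, all epochs are regular, all gaps up to $2H$ are at least $e^{-20L^5}$, and some move is born after $H$. A repeat by round $H$ would, by Lemma 3, rule out such a birth. So there is no such repeat. We conclude that

$$\mathbb P(\Omega\text{ holds and an episode starting by }2H\text{ closes a cycle})\ge1-N^{-1/2+6\gamma+o(1)}.\tag{S6}$$

This proves (b).

For (c), put $T_1=N^{1/2-3\gamma}$. Let the closing episode start at $t$ with a jump of $u$. If $t-b(u)\le T_1$, two sites at distance at most $T_1$ contain a link. By Lemma 2, this has probability at most $HT_1N^{-1+o(1)}=o(1)$.

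Otherwise there are at least $T_1/L^5$ new rounds in $[b(u)+L^7,t]$. Their moves are distinct and all belong to the cycle. This proves (c).

#### S4.2. The probability of convergence

*Upper bound.* On the event in (S6), convergence requires that some Row move born by round $3H$ belongs to a pure equilibrium.

Condition on Row's entire payoff matrix. Except with probability $N/\lfloor L\rfloor!\le N^{-2}$, each Row move is the best reply to at most $L$ columns. When a Row move $u$ is born, Column's payoffs against it have not yet influenced play. Column's best reply to $u$ is therefore uniform, and $u$ belongs to a pure equilibrium with conditional probability at most $L/N$. Hence

$$\mathbb P(\text{learning converges})\le\frac{(3H+1)L}{N}+N^{-1/2+6\gamma+o(1)}\le N^{-1/2+7\gamma}.$$

*Lower bound.* Keep the opening and phase 1 of the script, and let $j$ be Column's hold. Add one final round in which Column plays $j$ again and Row plays a new move $i$.

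Construct the target of $j$ as in Lemma 7 for its extended interval, and add $e_i$ to it. If $\hat z$ is Row's normalized belief in the final round, put

$$f_i=\frac{\hat z+e_j}{1+\hat z\cdot e_j}.$$

The proof of Lemma 7 gives the same margins along this shorter script. Moreover, $f_i(j)=f_j(i)=1$, while all other targets have payoff at most $1-c$ against $i$ or $j$. Finally,

$$\sum_u\left(|f_u|^2-1\right)=1+O\left(\alpha M+\frac1{\alpha M^2}\right)\le1+\gamma.$$

The first two steps in the proof of Lemma 9 show that, from a quiet round, this script is played by fitting moves with probability at least $N^{-1-\gamma-o(1)}$. We may also require that all moves outside the script have payoff below $1+\sigma/2$ against $i$ and $j$, since this fails with probability $o(1)$ given $A$. Then $(i,j)$ is a strict equilibrium, and it is played forever.

These events are disjoint for different starting rounds, because each determines the round in which play becomes constant. By the proof of (c) and Lemma 8, the expected number of quiet rounds before $T_1$ is at least $T_1/L^5$. Therefore

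$$\mathbb P(\text{learning converges})\ge N^{-1/2-4\gamma-o(1)}.$$

This proves (a). ∎

#### S4.3. Finite intensity of choice

Rescaling unit-variance payoffs to our normalization only increases $\beta$. Work on the event in (S6), where all gaps are at least $\Delta=e^{-21L^5}$, and put $\zeta=2Ne^{-\beta\Delta/2}$.

Suppose that all earlier EWA strategies are within $\ell^1$ distance $\zeta$ of the moves of weighted fictitious play. The attractions of the two processes then differ by at most $3\zeta/\alpha\le\Delta/4$. So the next logit strategies are also within $\zeta$. By induction this holds in every round.

Since $\zeta\to0$, EWA cannot converge if the cycle has period greater than one. The upper bound in Section S4.2 proves the corollary. ∎
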